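# Which scaling functions make modified Regula Falsi brackets shrink, and the optimal rate on monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernández-Díaz and Menéndez-Pérez stated that the bracket of a Scaling Factor Regula Falsi (SFRF) method shrinks to a point whenever the factors stay between a positive constant and one. We show that every method with such factors fails on some odd power, and we replace their hypothesis by an exact one. For all scaling functions $F(\xi,\zeta)$ with values in $(0,1]$, we give a necessary and sufficient condition for the radius to tend to zero on every continuous function. For continuous $F$ the condition reduces to two explicit inequalities, and it excludes superlinear shrinking at simple roots with nonzero second derivative. On continuous monotone functions, the best worst-case reduction per step of a deterministic SFRF method is $\rho=0.6823\ldots$, where $\rho^3+\rho=1$. Finally, we construct an SFRF method with memory that converges for every continuous function, attains this rate on monotone functions, and shrinks the bracket with efficiency at least $5^{1/3}\approx1.710$ at simple roots of $C^3$ functions.

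*Keywords:* Modified Regula Falsi; Bracketing; Global convergence; Worst-case rate

## 1. Introduction

A bracketing method for $f(x)=0$ starts from $f\in C^0([a,b])$ with $f(a)f(b)<0$ and builds nested intervals on which $f$ changes sign. The length $R_n$ of the $n$th interval, called its radius, is the error bound that the method certifies. One therefore wants $R_n\to0$, at a known rate.

For classical Regula Falsi, Nguyen [10] proved that the iterates converge for every continuous $f$. However, one endpoint may stay fixed forever. The Illinois [3], Pegasus [4], Anderson–Björck [2] and Ford [7] methods try to release it by multiplying its ordinate by a factor $\gamma$. Their classical analyses are local and concern simple roots. Other algorithms use bisection or a projection towards the midpoint, among them Algorithm 748 [1], ITP [11] and the modified Anderson–Björck method [8].

Fernández-Díaz and Menéndez-Pérez [5] gathered the scaling methods under the name SFRF and wrote their factors as $\gamma=F(\xi,\zeta)$, with two dimensionless arguments. They later proposed a further solver of this type [6], which we do not analyse separately. Their main result [5, Theorem 2] asserts that

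$$0<\Gamma_{\min}<\gamma<1\quad\Longrightarrow\quad R_n\to0. \tag{1}$$

Its proof assumes that sign inversions keep occurring, and it infers convergence to zero from strict decrease.

In this work we first show that (1) fails for every method satisfying its hypothesis (Theorem 1). We then determine exactly when its conclusion holds for all continuous $f$. Theorem 2 does this for every rule that restarts at each sign inversion, and Theorem 3 gives a pointwise form for continuous $F$. A consequence is that a continuous $F$ with this global property shrinks the bracket at most linearly at simple roots with $f''\ne0$ (Theorem 4).

We then add a rate, which (1) does not provide. Theorem 5 gives the sharp worst-case bound for deterministic SFRF methods on monotone functions. Theorem 6 shows that, with a little memory, global convergence and the optimal rate are compatible with superlinear shrinking at simple roots of $C^3$ functions.

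## 2. The framework in terms of one ratio

We work in exact arithmetic and without stopping tolerances. If a zero of $f$ is hit, the run stops and all later radii are taken to be $0$. We allow $\gamma=1$, as does formula (47) of [5].

The bracket has an *active* endpoint $x_n$ and a *pivot* $p_n$, whose ordinate carries a weight $w_n\in(0,1]$. Initially $p_0=a$, $x_0=b$ and $w_0=1$. The radius is $R_n=|x_n-p_n|$. Algorithm 1 of [5] then reads as follows.

**Algorithm 1.** SFRF at step $n\ge0$.

(i) Compute
$$r_n=\frac{|f(x_n)|}{w_n|f(p_n)|},\qquad t_n=\frac{r_n}{1+r_n},\qquad x_{n+1}=x_n+t_n(p_n-x_n).$$

(ii) (Inversion) If $f(x_{n+1})f(x_n)<0$, put $p_{n+1}=x_n$ and $w_{n+1}=1$.

(iii) (Modified step) If $f(x_{n+1})f(x_n)>0$, choose $\gamma_n\in(0,1]$ and put $p_{n+1}=p_n$ and $w_{n+1}=\gamma_nw_n$.

**Definition.** An *SFRF method* is any deterministic way of choosing $\gamma_n$ from the points and values computed so far. It is *globally enclosing* if $R_n\to0$ for every $f\in C^0([a,b])$ with $f(a)f(b)<0$.

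The parameters of [5] are $\xi_n=|f(x_{n+1})/f(x_n)|$ and $\zeta_n=r_n\xi_n$. Directly from the algorithm,

$$
\begin{aligned}
&\text{modified step:}&& r_{n+1}=\zeta_n/\gamma_n, && R_{n+1}=(1-t_n)R_n=R_n/(1+r_n),\\
&\text{inversion:}&& r_{n+1}=\xi_n, && R_{n+1}=t_nR_n=R_n/(1+1/r_n).
\end{aligned}\tag{2}
$$

**Definition.** A *composed sequence* $T$ is a maximal block of steps that use the same pivot. It starts with weight $1$. Either it consists of $k-1$ modified steps and a final inversion, and has *length* $k$, or it consists of infinitely many modified steps. If $u_1,u_2,\dots$ are its successive ratios $r_n$, its *progress* is, respectively,
$$S(T)=u_1+\dots+u_{k-1}+\frac1{u_k}\qquad\text{or}\qquad S(T)=\sum_{i\ge1}u_i.$$
For finite $T$, with pivot $p$ and next pivot $p'$, we put $\pi(T)=|f(p')/f(p)|$.

Let $P=|f(p)|$, and let $\xi_{(1)},\xi_{(2)},\dots$ be the values of $\xi$ at the modified steps of $T$. The active ordinate at the $i$th step has modulus

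$$u_1\xi_{(1)}\cdots\xi_{(i-1)}P\le u_iP. \tag{3}$$

In particular $\pi(T)=u_1\xi_{(1)}\cdots\xi_{(k-1)}$.

**Lemma 1.** *In an infinite run with composed sequences $T_j$, we have $R_n\to0$ if and only if $\sum_jS(T_j)=\infty$. In that case $x_n$ tends to a root $\alpha$, and every $T_j$ is finite.*

**Proof.** The equivalence follows from (2), because a product $\prod(1+v_n)$ with $v_n>0$ diverges exactly when $\sum v_n$ does. If $R_n\to0$, the common point of the brackets is a root by continuity. It differs from every pivot, so no pivot is kept forever. □

Our negative results prescribe the ordinates first and construct $f$ afterwards.

**Lemma 2.** *Put $x_{-1}=a$. Run an SFRF method with nonzero numbers $y_n$, $n\ge-1$, in place of $f(x_n)$, where $y_{-1}<0<y_0$ and $y_n\to0$. Suppose that $\lim R_n>0$, or that both signs occur infinitely often. Then some $f\in C^0([a,b])$ has $f(x_n)=y_n$ for all $n$. If $|y_n|$ decreases along the terms of each sign, $f$ can be taken nondecreasing.*

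**Proof.** The nodes with negative values increase strictly. Those with positive values decrease strictly and lie to their right. Under either hypothesis, no accumulation point of the nodes is a node. Assign the value $0$ to the one or two accumulation points and interpolate linearly on the gaps. The result is continuous because $y_n\to0$, and it is nondecreasing under the last assumption. □

## 3. Convergence of the radius

We begin with the hypothesis of (1). For $m>1$ put
$$\kappa_m=\max_{0\le q\le1}(1-q)q^{m-1}=\frac{(m-1)^{m-1}}{m^m}<\frac1m .$$

**Theorem 1.** *Let $a<0<b$ with $a+b\ne0$, and let $D=\max(|a|,b)$. Let $f$ be continuous and odd, with $f(x)/x$ positive and strictly increasing for $x>0$. Then $R_n>D$ for all $n$ in each of the following cases:*

*(a) $\gamma_n\ge1-\xi_n$ at every modified step;*

*(b) $f(x)=\operatorname{sign}(x)|x|^m$ with $m>1$, and $\gamma_n\ge\kappa_m$ at every modified step.*

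**Proof.** Put $v_n=r_n|p_n|/|x_n|$ and $q_n=x_{n+1}/x_n$. Step (i) gives
$$q_n=\frac{1-v_n}{1+r_n}.$$
At the start of a composed sequence, $v_n=\dfrac{f(x_n)/x_n}{f(p_n)/p_n}$. If $b>|a|$, then $v_0>1$, so step $0$ is an inversion and $b$ becomes the pivot. In all cases, therefore, a composed sequence starts at $n=0$ or $n=1$ with $|p_n|=D>|x_n|$ and $v_n<1$.

Whenever $v_n<1$, the step is modified and $0<q_n<1-v_n$. By (2),
$$v_{n+1}=\frac{v_n\xi_n}{q_n\gamma_n}<\frac{(1-q_n)\xi_n}{q_n\gamma_n}.$$
The assumption on $f(x)/x$ gives $\xi_n<q_n$, so the last expression is below $1$ in case (a). In case (b), $\xi_n=q_n^m$, and it is at most $\kappa_m/\gamma_n\le1$. By induction the pivot never changes. □

Since $\kappa_m\to0$, every method satisfying the hypothesis of (1) fails on some odd power. The Illinois method fails on $x^3$, since $\kappa_3=4/27$. The methods GIll01 and ABI01 of [5] have $\gamma\ge0.1$ and fail on $x^5$, since $\kappa_5=0.08192$. By (a), the Pegasus and Anderson–Björck methods fail even at the simple root of $x+x^3$.

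**Definition.** A method is a *restarting rule* if its factor at the $i$th step of a composed sequence is a fixed function of $u_1,\xi_{(1)},\dots,\xi_{(i)}$. For such a rule, any $u_1>0$ and any finite (possibly empty) or infinite list of positive numbers $\xi_{(i)}$ determine a composed sequence through (2). We call these sequences *admissible*.

Every function $F:(0,\infty)^2\to(0,1]$ defines a restarting rule $\gamma=F(\xi,\zeta)$. The main theorem is the following.

**Theorem 2.** *A restarting rule is globally enclosing if and only if both of these conditions hold:*

*(A) every infinite admissible sequence has $S(T)=\infty$;*

*(B) there is $\delta>0$ such that $S(T)\ge\delta\,(1-\pi(T))$ for every finite admissible sequence.*

**Proof.** *Sufficiency.* We follow the ordinates of successive pivots, an idea used in [10] for the unscaled method. Suppose that $\lim R_n>0$ for some continuous $f$. Write $S_j=S(T_j)$ and $\pi_j=\pi(T_j)$. By Lemma 1, $\sum S_j<\infty$. By (A), every $T_j$ is finite.

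Let $P_j$ be the value of $|f|$ at the pivot of $T_j$, so that $P_{j+1}=\pi_jP_j$. By (B), $\pi_j\ge1-S_j/\delta$. Hence the decreases of $\log P_j$ have a finite sum. Since $\log P_j$ is bounded above, it converges. Thus $P_j\to P>0$ and $\pi_j\to1$.

A sequence of length $1$ has $\pi_jS_j=1$. Since $S_j\to0$, all late $T_j$ contain a modified step. Let $n$ be the last one in $T_j$. Then $r_n\le S_j$ and $x_{n+1}$ is the next pivot, so
$$|x_{n+1}-x_n|\le S_jR_0\to0,\qquad |f(x_n)|\le S_jP_j\to0,\qquad |f(x_{n+1})|=P_{j+1}\to P.$$
This contradicts the uniform continuity of $f$.

*Necessity of (A).* Use an infinite admissible sequence with $S(T)<\infty$ as the whole run. Its ordinates tend to $0$ by (3), and $\lim R_n>0$ by (2). Lemma 2 provides $f$.

*Necessity of (B).* If (B) fails, then for each $l\ge1$ there is a finite admissible $T^l$ with
$$S(T^l)<2^{-l}\bigl(1-\pi(T^l)\bigr).$$
In particular $\pi(T^l)<1$ and $S(T^l)<1$. Form a run from $N_1$ copies of $T^1$, then $N_2$ copies of $T^2$, and so on, where $N_l=\lceil1/(1-\pi(T^l))\rceil$. This is possible because the modulus of the ordinate found at an inversion is free, and it sets the next $u_1$.

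The copies of $T^l$ have total progress at most $2^{1-l}$, so $\lim R_n>0$. Together they multiply the modulus of the pivot ordinate by $\pi(T^l)^{N_l}\le e^{-1}$, so the pivot ordinates tend to $0$. By (3) and the bounds $S(T^l)<1$ and $\pi(T^l)<1$, no active ordinate exceeds that of its pivot in modulus. All ordinates therefore tend to $0$, and Lemma 2 applies. □

For a continuous scaling function the criterion can be checked pointwise.

**Theorem 3.** *Let $F:(0,\infty)^2\to(0,1]$ be continuous. The rule $\gamma=F(\xi,\zeta)$ is globally enclosing if and only if, for some $\delta\in(0,1)$,*

$$F(\xi,\zeta)\le\frac{\zeta}{\delta}\qquad\text{whenever }\zeta<\delta\xi, \tag{4}$$

$$\frac{F(\xi,\zeta)}{\zeta}+\frac{\zeta}{\xi}\ge\delta(1-\zeta)\qquad\text{for all }\xi,\zeta>0. \tag{5}$$

*These conditions are sufficient even if $F$ is not continuous.*

**Proof.** *Sufficiency.* Condition (4) says that, at a modified step, $u_i<\delta$ implies $u_{i+1}\ge\delta$. Two consecutive modified steps thus contribute at least $\delta$ to the progress. This gives (A), and also (B) for lengths at least $3$. For length $2$ we have $\pi=\zeta$ and $S=\zeta/\xi+F/\zeta$, so (B) is exactly (5). For length $1$ it follows from $1/u_1\ge\max(0,1-u_1)$.

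*Necessity.* Let (A) hold, and let (B) hold with a constant $\delta_0<1$. Length $2$ gives (5) for every $\delta\le\delta_0$. Put $\epsilon=\delta_0/8$ and $G(u,\zeta)=F(\zeta/u,\zeta)$. We claim that

$$\max\{G(u,\zeta),\ \zeta/G(u,\zeta)\}\ge\epsilon\qquad\text{for }0<u<\epsilon. \tag{6}$$

Otherwise, take the sequence of length $3$ with $u_1=u$, $\xi_{(1)}=\zeta/u$ and $\xi_{(2)}=1/(2\zeta)$. It has $\pi=1/2$, $u_2=\zeta/G$ and $u_3\ge u_2\xi_{(2)}=1/(2G)$. Hence $S\le u+\zeta/G+2G<4\epsilon=\delta_0/2$, contrary to (B).

Consider the rectangle $Q=(0,\epsilon)\times(0,\epsilon^2)$. The relatively closed sets $\{G\ge\epsilon\}$ and $\{\zeta/G\ge\epsilon\}$ cover $Q$ by (6). They are disjoint because $\zeta<\epsilon^2$. Since $Q$ is connected, one of them is all of $Q$.

If it is the first, take $u_1=\epsilon/2$ and every $\xi_{(i)}=\epsilon/2$. Inductively $u_{i+1}\le u_i/2$, contrary to (A). Thus $\zeta/G\ge\epsilon$ on $Q$. For $\zeta\ge\epsilon^2$ we have $\zeta/G\ge\epsilon^2$, because $G\le1$. This proves (4) with $\delta=\epsilon^2$. □

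For example, $F=\zeta/(1+\zeta)$ and $F=\min(1,\lambda\zeta)$ with $\lambda>0$ are globally enclosing. The rule $F=\min(1,\zeta^{1-1/m})$, called SFRFm in [5], is not: it violates (4) at $\xi=1$ as $\zeta\to0$.

**Remark.** The convergence of the iterates asserted in [5, Theorem 4] also fails for general continuous $f$. For the Illinois method, let $T_j$ have $u_1=2^{-j}$, then $2j$ modified steps with $\xi=1/4$, then one with $\xi=2^{4j}$, and then an inversion. We get $\pi(T_j)=2^{-j}$ and $S(T_j)<3\cdot2^{-j}$. The ordinates tend to $0$, and Lemma 2 gives a continuous $f$ with $\lim R_n>0$. At each inversion $|x_{n+1}-x_n|=R_{n+1}$, so $x_n$ diverges.

## 4. Consequences at simple roots

Consider an infinite run with $R_n\to0$ whose limit $\alpha$ is a simple root, with $f\in C^2$ near $\alpha$. Put $e_z=z-\alpha$ and
$$h(z)=\frac{z-\alpha}{f(z)},\qquad h(\alpha)=\frac1{f'(\alpha)}.$$
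Since $1/h(z)=\int_0^1f'(\alpha+se_z)\,ds$, the function $h$ is $C^1$ near $\alpha$, and it is $C^2$ if $f$ is $C^3$. Moreover $h'(\alpha)=-f''(\alpha)/(2f'(\alpha)^2)$. Square brackets denote divided differences.

**Lemma 3.** *Let a sufficiently late composed sequence start with pivot $p$ and active point $x$, and let $c$ be the next point. Then*

$$e_c=-f(p)f(x)\,\frac{h[p,x]}{f[p,x]}=O(|e_pe_x|). \tag{7}$$

*If $f''(\alpha)\ne0$, all these points $c$ lie on the same side of $\alpha$, called the secant side. If the step producing $c$ is modified, with parameters $\xi,\zeta$ and factor $\gamma$, the following point $d$ satisfies*

$$e_d=e_c\,\frac{\gamma-\gamma^*}{\gamma+\zeta},\qquad \gamma^*=\frac{h(p)}{h(c)}=1-\xi-\frac{(c-p)(c-x)\,h[p,x,c]}{h(c)}. \tag{8}$$

**Proof.** The first step has weight $1$, so
$$e_c=\frac{e_xf(p)-e_pf(x)}{f(p)-f(x)}=\frac{f(p)f(x)\,(h(x)-h(p))}{f(p)-f(x)}.$$
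This is (7). As $f(p)f(x)<0$, the sign of $e_c$ is that of $h'(\alpha)/f'(\alpha)$ when this number is nonzero.

Likewise $e_d=(\gamma e_cf(p)-e_pf(c))/(\gamma f(p)-f(c))$. Division by $f(p)$ gives the first formula in (8), with $\gamma^*=h(p)/h(c)$. Finally, $f(p)/(f(p)-f(x))=(c-p)/(x-p)$, so
$$\xi=\frac{e_c}{h(c)f(x)}=\frac{(c-p)h[p,x]}{h(c)}.$$
Therefore $h(c)(1-\xi-\gamma^*)=h(c)-h(p)-(c-p)h[p,x]$. By Newton's interpolation formula this equals $(c-p)(c-x)h[p,x,c]$. □

**Theorem 4.** *Let $F$ be continuous and globally enclosing. Suppose that an infinite run converges to $\alpha$, with $f\in C^2$ near $\alpha$ and $f'(\alpha)f''(\alpha)\ne0$. Then $R_n\ge C\theta^n$ for some $C,\theta>0$.*

**Proof.** By Lemma 1, there are arbitrarily late composed sequences that start with an active point $q$ opposite to the secant side. By Lemma 3, the first step of such a sequence is an inversion, with error $o(|e_q|)$.

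The next step has pivot $q$ and ratio $o(1)$. It is modified and produces a point $c$ with $e_c=o(|e_q|)$. By (4), the third step has $r\ge\delta$, hence $t\ge\delta/2$. It produces a point $q'$ with
$$e_{q'}=te_q+(1-t)e_c,\qquad\text{so}\qquad e_{q'}/e_q\ge\delta/3.$$
Thus $q'$ starts a composed sequence of the same kind. In every three steps, the distance from $\alpha$ to the endpoint on this side is multiplied by at least $\delta/3$. The radius is at least that distance. □

## 5. New SFRF methods with optimal worst-case rate

Let $\rho=0.6823\ldots$ be the real solution of $\rho^3+\rho=1$. Note that $r=\rho^2$ corresponds to $t=\rho^3$. This equation is familiar from binary search in which the two answers cost $1$ and $3$; see [9]. It appears here because an inversion can be followed by two almost useless steps that no scaling factor affects.

### 5.1. A rule without memory

Define
$$F_*(\xi,\zeta)=\min(1,\zeta/\rho^2),$$
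and consider any method with $\gamma_n\ge F_*(\xi_n,\zeta_n)$.

**Definition.** Step $n$ is *controlled* if step $n-1$ is modified and $\zeta_{n-1}\le\rho^2$.

A controlled step has $t_n\le\rho^3$. If a modified step has $\zeta_{n-1}>\rho^2$, then $\gamma_{n-1}=1$ and $r_n=\zeta_{n-1}$. Put

$$\mu_n=\begin{cases}(1-t_n)/\rho,&\text{step $n$ is controlled and modified},\\ t_n/\rho^3,&\text{step $n$ is a controlled inversion},\\ 1,&\text{step $n$ is not controlled}.\end{cases}\tag{9}$$

**Lemma 4.** *Let $\gamma_n\ge F_*(\xi_n,\zeta_n)$ at all modified steps. If a composed sequence starts at step $k$ and $f$ is monotone on the bracket of that step, then, as long as the run continues,*
$$R_n\le\rho^{\,n-k-2}R_k\prod_{i=k}^{n-1}\mu_i\qquad(n\ge k).$$

**Proof.** By monotonicity, $\zeta_n\le r_n$ at modified steps. A controlled modified step is therefore followed by a controlled step. Consequently every uncontrolled step has $w_n=1$.

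Put $V_n=1$ at controlled steps, and $V_n=\max(1/\rho,\ t_n/\rho^2)$ at the others. Since $1\le V_n\le\rho^{-2}$, it suffices to prove
$$V_{n+1}\,R_{n+1}/R_n\le\rho\,\mu_nV_n.$$
There are four cases.

1. *Controlled, modified.* The left side is $1-t_n=\rho\mu_n$.

2. *Controlled, inversion.* The left side is at most $t_n/\rho^2=\rho\mu_n$.

3. *Uncontrolled, modified.* If step $n+1$ is controlled, the left side is at most $1\le\rho V_n$. Otherwise $\rho^3<t_{n+1}\le t_n$. Then $V_{n+1}\le V_n$ and $1-t_n<\rho$.

4. *Uncontrolled, inversion.* Here $|f(x_{n+1})|\le|f(p_n)|$ and $w_n=1$. Thus $r_{n+1}\le1/r_n$, that is, $t_{n+1}\le1-t_n$. The left side is at most $\max\{t_n/\rho,\ t_n(1-t_n)/\rho^2\}$. The first entry is at most $\rho V_n$. The second is at most $1/(4\rho^2)<1\le\rho V_n$. □

**Theorem 5.** *(a) The rule $F_*$ is globally enclosing. For every continuous monotone $f$ it satisfies*
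$$R_n\le\rho^{\,n-2}R_0\qquad(n\ge0).$$

*(b) For every SFRF method and every $\varepsilon\in(0,1)$ there is a continuous nondecreasing $f$ such that*

$$R_n\ge(1-\varepsilon)\rho^{\,n-2}R_0 \tag{10}$$

*for at least one of any three consecutive indices. In particular, $R_n\ge(1-\varepsilon)\rho^nR_0$ for all $n$.*

**Proof.** (a) The first assertion follows from Theorem 3. Under $F_*$, every controlled step has $t_n=\rho^3$. Hence every $\mu_n$ equals $1$, and Lemma 4 gives the bound.

(b) We use an adversary, as is usual in lower bounds for root finding [12]. Let $\beta=\varepsilon/12$. Each node $x_n$ receives either the negative value $-\beta4^{-n}$ or the positive value $2^{-n}$. The node $x_{-1}=a$ is negative and $x_0=b$ is positive.

Whenever $x_n$ is negative and $x_{n+1}$ is positive, including $n=-1$, we make $x_{n+2}$ and $x_{n+3}$ negative. Step $n+1$ is then an inversion with $1/r_{n+1}=2\beta\,2^{-n}$. Step $n+2$ is modified with $r_{n+2}=\beta\,2^{-n-3}$. By (2),

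$$R_{n+3}\ge(1-3\beta\,2^{-n})R_{n+1}. \tag{11}$$

We say that a *round* starts at index $n+3$. The first one starts at index $2$.

In a round starting at $k$, for $n=k,k+1,\dots$ we make $x_{n+1}$ negative as long as
$$x_{n+1}-x_n<\rho^{\,n-k+3}R_k.$$
Because $1-\rho^3=\rho$, this maintains $R_n\ge\rho^{\,n-k}R_k$. At the first $n$ where the displayed inequality fails, we make $x_{n+1}$ positive. Then $R_{n+1}=x_{n+1}-x_n$, and (11) gives
$$R_{n+3}\ge(1-3\beta\,2^{-n})\,\rho^{\,n+3-k}R_k.$$
Since $\sum_{n\ge-1}3\beta\,2^{-n}=\varepsilon$, inequality (10) holds at the indices $k,\dots,n$ of every round. Only two indices are omitted before each round.

If there are infinitely many rounds, both signs occur infinitely often. If a round never ends, the active point travels a total distance strictly less than $\rho^3R_k/(1-\rho)=R_k$, so $\lim R_n>0$. In both cases Lemma 2 supplies $f$. The last assertion follows because $R_n$ decreases. □

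Thus both the ratio $\rho$ and the constant $\rho^{-2}$ are best possible.

No bound tending to zero holds uniformly on $C^0([a,b])$. To see this, prescribe $f(x_n)=(-M)^n$ for $-1\le n\le N$ and interpolate linearly. Every SFRF method then makes $N$ inversions, and $R_N=(1+1/M)^{-N}R_0\to R_0$ as $M\to\infty$.

### 5.2. A method that is also superlinear at simple roots

By Theorem 4, we must leave the class of continuous functions $F(\xi,\zeta)$. We take the Anderson–Björck factor $1-\xi$ and decrease it slightly, so that the next point crosses the root. We then restrict it to a safe range. Perturbing and then projecting an interpolation step is the strategy of ITP [11], and deliberate overshooting is also used in [1]. Here only the factor may be changed, and the safe range comes from Lemma 4.

Fix $\sigma_0>1$. Once the type of step $n$ is known, put
$$\sigma_{n+1}=\sigma_n/\mu_n,\qquad \tau_{n+1}=\rho^3\max(0,\,2-\sigma_{n+1}).$$
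If the step is modified, put
$$\eta_n=\frac{R_{n+1}|x_{n+1}-x_n|}{R_0^2}\log\frac{R_0}{R_{n+1}},\qquad \hat\gamma_n=1-\xi_n-\eta_n,$$
and, with $1/0=\infty$,

$$\gamma_n=\max\Bigl\{F_*(\xi_n,\zeta_n),\ \min\bigl\{\hat\gamma_n,\ \zeta_n(1/\tau_{n+1}-1)\bigr\}\Bigr\}. \tag{12}$$

Since $\hat\gamma_n<1$, we have $0<F_*\le\gamma_n\le1$.

**Lemma 5.** *For method (12), $\sigma_n>1$ for all $n$, and every controlled step has $\tau_n\le t_n\le\rho^3$.*

**Proof.** Assume $\sigma_n>1$. An uncontrolled step leaves $\sigma$ unchanged, so let step $n$ be controlled. Since $\tau_n<\rho^3$, we have $1/\tau_n-1>\rho^{-2}$. Hence (12) gives $\gamma_{n-1}\le\zeta_{n-1}(1/\tau_n-1)$, which means $t_n\ge\tau_n$.

For an inversion, $\mu_n\le1$. For a modified step with $\sigma_n\le2$,
$$\mu_n\le(1-\tau_n)/\rho=1+\rho^2(\sigma_n-1)<\sigma_n.$$
For a modified step with $\sigma_n>2$, we have $\mu_n\le1/\rho<2$. In all cases $\sigma_{n+1}>1$. □

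**Theorem 6.** *For every $\sigma_0>1$, method (12) has the following properties.*

*(a) It is globally enclosing.*

*(b) If $f$ is continuous and monotone, then $R_n\le\sigma_0\,\rho^{\,n-2}R_0$ for all $n$. If $f$ is continuous, and monotone in a neighbourhood of the limit $\alpha$, then $R_n=O(\rho^n)$.*

*(c) If $f$ is continuous, $C^3$ near $\alpha$, and $f'(\alpha)\ne0$, there is $K>0$ such that $R_n\le\exp(-K\,5^{n/3})$ for all large $n$.*

**Proof.** (a) Suppose $\lim R_n>0$. By (2), $r_n\to0$ along modified steps and $r_n\to\infty$ along inversions. Every late controlled step is therefore modified, with $\mu_n$ close to $1/\rho>1$. Since $\sigma_n>1$, there are only finitely many controlled steps.

Each late modified step thus has $\gamma_n=1$ and $r_{n+1}>\rho^2$, so it is followed by an inversion. The late composed sequences are then finite and have weight $1$ throughout. For each of them, $\pi(T_j)$ equals its last ratio, which tends to infinity. This contradicts the boundedness of $f$.

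(b) We have $\prod_{i=k}^{n-1}\mu_i=\sigma_k/\sigma_n<\sigma_k$. Apply Lemma 4 with $k=0$, or with $k$ at the start of a sufficiently late composed sequence.

(c) We may assume that the run is infinite, and we use the notation of Lemma 3.

*Late composed sequences have length at most $2$.* Suppose that the first step $n$ of such a sequence is modified. By (7), $\xi_n$ and $\zeta_n$ tend to $0$. Also $\eta_n\to0$, so $\hat\gamma_n\to1$. Since $h\in C^2$, formula (8) gives
$$1-\xi_n-\gamma^*=O(R_{n+1}|x_{n+1}-x_n|)=o(\eta_n).$$
For large $n$, therefore,

$$0<\gamma^*-\hat\gamma_n\le2\eta_n. \tag{13}$$

Both entries of the minimum in (12) exceed $F_*$, so $\gamma_n\le\hat\gamma_n<\gamma^*$. By (8), step $n+1$ is an inversion.

*The restriction becomes inactive.* The late controlled steps are exactly these inversions, so $\sigma$ is eventually nondecreasing. They have
$$t_{n+1}=\max\Bigl\{\tau_{n+1},\ \frac{\zeta_n}{\zeta_n+\hat\gamma_n}\Bigr\},$$
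and the second entry is eventually below $\rho^3/2$. While $\sigma<2$, each of them multiplies $\sigma$ by at least $\min\{2,1/(2-\sigma)\}\ge\sigma$. If there are infinitely many of them, it follows that eventually $\sigma\ge2$ and $\tau=0$.

All sufficiently late modified steps thus use $\gamma_n=\hat\gamma_n$. For them $|e_p|\le R_{n+1}\le2|e_p|$ and $|c-x|\le|e_x|$. Hence (8) and (13) give

$$|e_d|=O\bigl(|e_pe_xe_c|\log(1/|e_p|)\bigr). \tag{14}$$

*The rate.* Let $A,B,E,H$ be the logarithms of $1/|e_p|$, $1/|e_x|$, $1/|e_c|$, $1/|e_d|$, respectively. They tend to infinity. A composed sequence of length $1$ replaces the pair $(A,B)$ by $(B,E)$, and one of length $2$ replaces it by $(E,H)$. By (7) and (14),

$$E\ge A+B-O(1),\qquad H\ge A+B+E-O(\log A). \tag{15}$$

Suppose first that $f''(\alpha)\ne0$. A late composed sequence has length $2$ exactly when its first active point is on the secant side. Hence the lengths alternate between $2$ and $1$. Let $\Sigma_j=A+B$ at the start of the $j$th late sequence of length $2$. Up to errors $O(\log\Sigma_j)$, the pair is at least $(\Sigma_j,2\Sigma_j)$ two steps later, and at least $(2\Sigma_j,3\Sigma_j)$ three steps later. Thus
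$$\Sigma_{j+1}\ge5\Sigma_j-O(\log\Sigma_j).$$
In particular $\Sigma_{j+1}\ge4\Sigma_j$ eventually, so $\sum_j(\log\Sigma_j)/\Sigma_j<\infty$. Multiplying the inequalities shows that $\Sigma_j/5^j$ is bounded below by a positive constant. The radius after these three steps is $O(e^{-\Sigma_j})$, which proves the claim.

Suppose now that $f''(\alpha)=0$. Then $h[p,x]=O(\max(|e_p|,|e_x|))$, and (7) improves to
$$E\ge A+B+\min(A,B)-O(1).$$
Put $X=\min(A,B/2)$. Then $E\ge4X-O(1)$, and (15) gives $H\ge0.9A+B+E-O(1)\ge6.9X-O(1)$. A sequence of length $1$ replaces $X$ by at least $2X-O(1)$. One of length $2$ replaces it by at least $3.45X-O(1)$. Eventually these values exceed $1.8X$ and $1.8^2X$, respectively. The radius is at most $2e^{-X}$, and $1.8>5^{1/3}$, so the claim follows. □

## 6. Comparison with other methods

Table 1 collects the results on the radius. They hold in exact arithmetic, and we report no floating-point experiments.

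**Table 1.** Behaviour of $R_n$ for several SFRF methods.

| Method | Globally enclosing | On monotone functions |
|---|---|---|
| Illinois | no | fails on $x^3$ |
| Pegasus, Anderson–Björck | no | fails on $x+x^3$ |
| GIll01, ABI01 [5] | no | fails on $x^5$ |
| $F_*$ | yes | $R_n\le\rho^{n-2}R_0$ |
| Method (12) | yes | $R_n\le\sigma_0\rho^{n-2}R_0$ |

Theorem 1 does not conflict with the experiments in [5], because those programs also stop when $|f|$ is small. Their problems 53 and 57 are $x^3$ and $x^5$ on $[-1/2,1/3]$. In exact arithmetic the Illinois radius stays above $1/2$ on both.

Method (12) uses one evaluation per step. At simple roots of $C^3$ functions, the efficiency of its radius is at least $5^{1/3}\approx1.710$, whether or not $f''(\alpha)$ vanishes. This equals the upper value quoted in [5] for the Anderson–Björck iterates, and it exceeds the index $1.6686$ established for Algorithm 748 [1]. We do not claim that this local order is optimal.

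The optimality in Theorem 5 is within the SFRF class. Bisection and ITP lie outside it and have worst-case ratio $1/2$. On monotone functions, the best SFRF method therefore needs asymptotically $\log2/\log(1/\rho)\approx1.813$ times as many evaluations as bisection in the worst case.

## 7. Conclusions

A positive lower bound on the scaling factor is incompatible with global convergence of the radius. For restarting rules, the exact requirement is given by (A) and (B). For continuous scaling functions it is given by (4) and (5), and it excludes superlinear shrinking at simple roots with $f''\ne0$.

On continuous monotone functions, the optimal worst-case ratio of deterministic SFRF methods is $\rho$. Method (12) attains it, with a constant arbitrarily close to the best one. It also converges for every continuous function and is superlinear at simple roots of $C^3$ functions.

## Appendix. Pseudocode of method (12)

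```
function SFRFopt (f, a, b, xtol, sigma)     # f(a)*f(b) < 0, sigma > 1
   rho = real root of rho^3 + rho = 1
   R0 = b-a, p = a, fp = f(a), x = b, fx = f(b), controlled = false
   while |x-p| >= xtol do
      t = fx/(fx-fp), c = x + t*(p-x), fc = f(c)
      if fc == 0 then return c endif
      if fc*fx < 0 then
         if controlled then sigma = sigma*rho^3/t endif
         p = x, fp = fx, controlled = false
      else
         if controlled then sigma = sigma*rho/(1-t) endif
         zeta = -fc/fp, R = |c-p|
         g = 1 - fc/fx - R*|c-x|*log(R0/R)/R0^2
         if sigma < 2 then g = min(g, zeta*(1/(rho^3*(2-sigma)) - 1)) endif
         fp = fp*max(g, min(1, zeta/rho^2))
         controlled = (zeta <= rho^2)
      endif
      x = c, fx = fc
   enddo
   return x
endfunction
```
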